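\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\ii{\mathrm{i}}
\def\dP{d_{\mathrm P}}
\def\dH{d_{\mathrm H}}
\DeclareMathOperator*{\argmin}{arg\,min}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Recovering a bounded suitability region under measurement error of unknown distribution}
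\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The hybrid model of Zheng, Li, Jiang and Dong explains structural zeros in proportion data by a deterministic region of suitable covariates. Measurement error blurs this region, and the usual corrections require the error law, replicates or instruments. We show that the model can supply its own correction. Suppose that each site has at least three trials, that the region is bounded, and that the linear predictor has a single maximizer on it, as happens for almost every slope. Then, in every dimension, one noisy measurement per site identifies the coefficients, the region and the error law. The error is additive, centered and independent of the true covariates and the outcome, and is otherwise arbitrary. Under regularity conditions on the region and the covariate density, and a bound on the error variance, we estimate the slope at rate $n^{-1/2+o(1)}$. In dimension at least two, the minimax rate for the region is then $(\log n)^{-\min(1,2/\gamma)}$ up to powers of $\log\log n$, where $\gamma$ measures the flatness of the boundary at the maximizer. For a vertex or a positively curved boundary, this is also the rate under a known Gaussian error. For convex regions and ordinary smooth errors of unknown law, we obtain a polynomial rate.
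\end{abstract}

\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

A proportion can be zero because every trial happened to fail, or because no trial could have succeeded. \citet{zheng2026} proposed a \emph{hybrid model} in which the second cause is deterministic. The success probability vanishes outside an unknown region $S$ of the covariate space and follows a logistic regression inside it. They estimate the coefficients from the positive outcomes and recover $S$ by kernel smoothing.

Their analysis takes the covariates to be exact. Their examples use the bottom temperature of a trawl haul and the temperature of a turtle nest, and readings of this kind only approximate the conditions that the animals experience. This matters more for a deterministic region than for a smooth regression. Under a Gaussian error, however small, a positive outcome is possible at every recorded value, so the recorded covariates have no unsuitable region at all. If the error law is also unknown, it is unclear whether $S$ has any empirical meaning.

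We show that it does, provided that $S$ is bounded and has a single most favorable point, and that there are at least three trials. Each additional success tilts the law of the true covariate by the same exponential factor and leaves the error unchanged. The sites with one, two and three successes determine this tilt, which can then be repeated mathematically far beyond the number of trials performed. The tilted law collapses onto the most favorable point of $S$, and the variation that remains is the measurement error.

\subsection{Related work}\label{subsec:related}

Classical zero-inflated regression \citep{lambert1992,hall2000} makes the structural zero a random event. For recent results on its identifiability with exact covariates, see \citet{tomo2026}. When covariates are mismeasured, one usually assumes information about the error law \citep{stefanski1987}, repeated measurements \citep{li1998} or instruments \citep{hu2008}.

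Several results avoid such information. \citet{reiersol1950} treats linear regression. \citet{schennach2013} treat nonlinear regression on one covariate with an additive independent disturbance, which a binomial outcome does not have. \citet{kuchenhoff1995} shows that logistic regression with normal covariates and normal errors is identifiable with one mismeasured covariate, but not with several. In one dimension, \citet{delaigle2016} and \citet{florens2020} exploit symmetry of the error, and \citet{pei2017} exploit the threshold in a regression discontinuity design.

The closest work is \citet{gassiat2022}. They show that multivariate deconvolution with an unknown error law is possible when the error splits into two independent blocks and the signal satisfies a dependence condition. In that setting, \citet{capitao2023} estimate a compact support at rate $1/\log n$, up to iterated logarithms. We allow arbitrary dependence between the coordinates of the error and use the binomial outcome instead. For a convex support and a known Gaussian error, \citet{brunel2021} obtain the Hausdorff rate $\log\log n/\sqrt{\log n}$.

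Several tools are borrowed. Cancelling a common convolution factor by cross-multiplication is standard in blind channel identification \citep{xu1995}. Analytic continuation from low frequencies follows \citet{meister2007} and \citet{gassiat2022}. We solve a difference equation by its behavior at infinity, as in the Bohr--Mollerup--Krull theory \citep{webster1997}. The approximation of a steep exponential by a polynomial of square-root degree is described by \citet{sachdeva2014}. Our lower bounds use moment matching for Gaussian convolutions, as in \citet{wu2020}.

\subsection{Contributions}\label{subsec:contributions}

Throughout, there are $m\ge3$ trials per site, and the error is additive, centered and independent of the true covariate and the outcome.

\begin{itemize}
\item If $S$ is bounded and the linear predictor has a unique maximizer on it, we identify the coefficients, the region and the error law (Theorem~\ref{thm:iden}). No symmetry, smoothness or independence between coordinates is required of the error. Uniqueness of the maximizer holds for almost every slope, and cannot be dropped when $d\ge2$.
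\item Under the regularity conditions of Section~\ref{sec:theory}, we estimate the slope at rate $n^{-1/2+o(1)}$, uniformly over error laws with bounded variance. When the error has all exponential moments, a simple estimator is asymptotically normal (Theorem~\ref{thm:slope}).
\item Under the same conditions and for $d\ge2$, we determine the minimax rate for the region up to powers of $\log\log n$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It is $(\log n)^{-\min(1,2/\gamma)}$, where $\gamma$ is the flatness exponent in Assumption~\ref{ass:apex}. With a known Gaussian error it is $(\log n)^{-1}$. The two rates agree exactly when $\gamma\le2$.
\item If the region is also convex, we attain the Hausdorff rate $(\log n)^{-2/\gamma}$ up to powers of $\log\log n$. The same estimator has a polynomial rate when the unknown error is ordinary smooth (Theorem~\ref{thm:convex}).
\end{itemize}

\subsection{Organization}\label{subsec:organization}

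The model and its identification occupy Section~\ref{sec:method}. We define the estimators in Section~\ref{sec:estimation} and give their rates, with the lower bounds, in Section~\ref{sec:theory}. Section~\ref{sec:discussion} lists what remains open. The two appendices contain the proofs.

\subsection{Notations}\label{subsec:notations}

We write $\|\cdot\|$ for the Euclidean norm, $\cB(x,r)$ for the closed ball, $e_1,\dots,e_d$ for the standard basis and $|A|$ for Lebesgue measure. The set $\partial_\varepsilon A$ consists of the points within distance $\varepsilon$ of $\partial A$. The support function of a compact set is $h_A(t):=\max_{x\in A}t^\top x$. The Hausdorff distance is $\dH$ and the Prokhorov distance is $\dP$. For a compactly supported probability measure $\mu$, we put
\[
H(z):=\int e^{z^\top x}\mu(dx),\qquad K(t):=\log H(t),\qquad \mu_t(dx):=\frac{e^{t^\top x}}{H(t)}\,\mu(dx),
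\]
where $z\in\mathbb C^d$ and $t\in\R^d$. A prime marks a competing parameter, never a derivative.

\section{Methodology}\label{sec:method}

Let the true covariate $X\in\R^d$ have an unknown density $f$. Put $\theta:=(\alpha,\beta)\in\R\times\R^d$, $\eta(x):=\alpha+\beta^\top x$ and $\sigma(u):=1/(1+e^{-u})$. We observe $(W,Y)$, where
\begin{equation}\label{eq:model}
mY\mid X\sim\mathrm{Bin}\bigl(m,\sigma(\eta(X))\,\I_S(X)\bigr),\qquad W=X+U.
\end{equation}
The error $U$ is independent of $(X,Y)$ and satisfies $\E U=0$. Its law $\nu$ and its characteristic function $\varphi_U$ are unknown. The case $U=0$ is the hybrid model with an intercept.

\begin{definition}\label{def:pointed}
Let $S$ be a bounded Borel set with $|S|>0$, and let $\bar S$ be the support of Lebesgue measure restricted to $S$. The pair $(\beta,S)$ is \emph{pointed} if $\beta^\top x$ has a unique maximizer $a$ over $\bar S$. We call $a$ the \emph{apex}. The class $\cP_0$ consists of all $(\theta,S,f,\nu)$ such that $(\beta,S)$ is pointed, $f>0$ almost everywhere on $S$, and $\nu$ has mean zero.
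\end{definition}

\begin{theorem}[Identifiability]\label{thm:iden}
Let $d\ge1$ and $m\ge3$. If two members of $\cP_0$ give the same law of $(W,Y)$, then
\[
\theta=\theta',\qquad |S\triangle S'|=0,\qquad \nu=\nu',\qquad f=f'\ \text{almost everywhere on }S.
\]
\end{theorem}

The error may have infinite variance, and $\varphi_U$ may vanish on open sets. The region need not be convex or connected. The next result explains the role of the apex.

\begin{proposition}\label{prop:apex}
\begin{enumerate}
\item[(i)] If $S$ is a bounded Borel set with $|S|>0$, then $(\beta,S)$ is pointed for almost every $\beta$.
\item[(ii)] For every $d\ge2$ and $m\ge1$, there are two models~\eqref{eq:model} with the same law of $(W,Y)$, the same $\beta\ne0$ and $|S\triangle S'|>0$, which satisfy all the conditions of $\cP_0$ except uniqueness of the maximizer.
\end{enumerate}
\end{proposition}

\subsection{Eliminating the error}\label{subsec:eliminate}

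Let $\mu$ be the law of $X$ given $mY=1$, and let $p:=\P(mY=1)/m$. Then
\begin{equation}\label{eq:mu}
p\,\mu(dx)=\sigma(\eta(x))\{1-\sigma(\eta(x))\}^{m-1}f(x)\I_S(x)\,dx.
\end{equation}
Replacing a failure by a success multiplies the right-hand side by the odds $e^{\eta(x)}$. Hence, for $k=0,1,2$,
\begin{equation}\label{eq:M}
M_k(z):=\binom{m}{k+1}^{-1}\E\bigl[e^{z^\top W}\I(mY=k+1)\bigr]
=p\,e^{k\alpha}H(z+k\beta)\,\E e^{z^\top U}.
\end{equation}
This holds for all $z\in\ii\R^d$, and for real $z$ whenever the expectations are finite. The error contributes the same factor for each $k$. We therefore compare the truth with a candidate $(\theta',\mu')$ through the entire functions
\begin{equation}\label{eq:F}
F_k(z):=e^{k\alpha}H(z+k\beta)H'(z)-e^{k\alpha'}H'(z+k\beta')H(z),\qquad k=1,2.
\end{equation}
They do not involve the error, and they vanish identically if the candidate reproduces the law of the data.

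\subsection{Extrapolating to the apex}\label{subsec:extrapolate}

By analytic continuation, the ratios $M_1/M_0$ and $M_2/M_1$ determine the functions
\begin{equation}\label{eq:psi}
\psi(t):=\alpha+K(t+\beta)-K(t)\qquad\text{and}\qquad\psi(t+\beta),\qquad t\in\R^d.
\end{equation}
The slope is the shift between them. Since $\mu_{j\beta}$ converges to the point mass $\delta_a$ as $j\to\infty$, telescoping gives
\begin{equation}\label{eq:series}
K(t)=t^\top a-\sum_{j=0}^\infty\{\psi(t+j\beta)-\psi(j\beta)\}.
\end{equation}
This recovers $\mu$, and hence $S$, up to a translation. The condition $\E U=0$ fixes the translation.

\begin{remark}
The proof of Theorem~\ref{thm:iden} uses only the form of~\eqref{eq:M}. It thus applies to Poisson counts with mean $e^{\eta(X)}\I_S(X)$, with $(k+1)!$ in place of $\binom m{k+1}^{-1}$. The choice $S=\{f>0\}$ covers ordinary binomial regression with bounded covariates, provided that $(\beta,S)$ is pointed. If the trial counts $m_i\ge3$ vary, and the error is independent of $(X_i,Y_i,m_i)$, then drawing three trials without replacement at each site reduces the data to~\eqref{eq:model} with $m=3$.
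\end{remark}

\section{Estimation}\label{sec:estimation}

Given independent copies $\{(W_i,Y_i)\}_{i=1}^n$, define
\[
\hat M_k(z):=\frac1n\binom{m}{k+1}^{-1}\sum_{i=1}^ne^{z^\top W_i}\I(mY_i=k+1),\qquad k=0,1,2.
\]

\subsection{Estimating the slope}\label{subsec:est-slope}

For light-tailed errors, the shift in~\eqref{eq:psi} can be fitted directly. With $\hat\psi_k:=\log(\hat M_k/\hat M_{k-1})$ and a bound $B\ge\|\beta\|$, let
\begin{equation}\label{eq:tilde}
\tilde\beta\in\argmin_{\|b\|\le B+1}\int_{\cB(0,1)}\{\hat\psi_2(t)-\hat\psi_1(t+b)\}^2dt.
\end{equation}
We set $\tilde\beta=0$ if one of the three success counts does not occur in the sample.

\subsection{Estimating the region}\label{subsec:est-region}

For general errors we use only imaginary arguments. For a function $g$ on $\ii\R^d$, let
\[
\|g\|_*^2:=\int_{\R^d}|g(\ii\xi)|^2(1+\|\xi\|)^{-d-1}d\xi.
\]
Given a candidate $\vartheta'=(\theta',S',\mu')$, put $\Phi_k'(z):=e^{k\alpha'}H'(z+k\beta')$ and
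\begin{equation}\label{eq:contrast}
L_n(\vartheta'):=\Bigl\|\nabla\hat M_0(0)-\hat M_0(0)\int x\,\mu'(dx)\Bigr\|
+\sum_{k=1}^2\bigl\|\hat M_k\Phi_0'-\hat M_0\Phi_k'\bigr\|_*.
\end{equation}
The first term enforces $\E U=0$, and the others measure the size of~\eqref{eq:F}. The candidates range over the set $\cH$ of triples generated, through~\eqref{eq:mu}, by models satisfying Assumptions~\ref{ass:error}--\ref{ass:apex} below.

\begin{algorithm}[h]
\caption{Minimum contrast estimation}\label{alg:main}
\KwIn{$\{(W_i,Y_i)\}_{i=1}^n$ and the constants $B,\gamma$ defining $\cH$}
Compute $\hat M_0,\hat M_1,\hat M_2$\;
Choose $\hat\vartheta=(\hat\theta,\hat S,\hat\mu)\in\cH$ with $L_n(\hat\vartheta)\le\inf_{\cH}L_n+1/n$\;
\KwOut{$\hat\theta=(\hat\alpha,\hat\beta)$ and $\hat S$}
\end{algorithm}

The procedure uses neither a bandwidth nor a model for the error. The contrast is continuous in $(\theta',\mu')$ for the weak topology. A measurable choice is obtained by taking the first admissible element of a fixed sequence that is dense in $\cH$ for this topology.

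\section{Theoretical results}\label{sec:theory}

Fix $d\ge1$, $m\ge3$, $B\ge1$ and $\gamma\ge1$. Positive constants $c$ and $C$ depend only on these four quantities unless stated otherwise, and bounds are asserted for all $n\ge C$.

\begin{assumption}\label{ass:error}
We have $|\alpha|\le B$, $\|\beta\|\le B$, $\E U=0$ and $\E\|U\|^2\le B$.
\end{assumption}

\begin{assumption}\label{ass:region}
The set $S\subseteq\cB(0,1)$ is compact, and $|\partial_\varepsilon S|\le B\varepsilon$ for $0<\varepsilon\le1$. The density satisfies $f\le B$ on $\R^d$ and $f\ge1/B$ on $S$.
\end{assumption}

\noindent
The condition on $\partial_\varepsilon S$ is the Lebesgue version of the boundary assumption of \citet{zheng2026}. The density need not be continuous, and its support may be unbounded. The last assumption quantifies Definition~\ref{def:pointed}.

\begin{assumption}\label{ass:apex}
There is $a\in S$ such that
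\[
\beta^\top(a-x)\ge\|x-a\|^\gamma/B\quad(x\in S),\qquad |S\cap\cB(a,r)|\ge r^d/B\quad(0<r\le1).
\]
\end{assumption}

\noindent
An exposed vertex of a polytope gives $\gamma=1$, and a point of positive curvature gives $\gamma=2$. Larger values allow a flatter boundary at the apex. We write $\cP_\gamma$ for the class of models satisfying Assumptions~\ref{ass:error}--\ref{ass:apex}. Some statements also require the error to be \emph{ordinary smooth} of order $s\ge0$, meaning that
\begin{equation}\label{eq:os}
|\varphi_U(\xi)|\ge B^{-1}(1+\|\xi\|)^{-s},\qquad\xi\in\R^d.
\end{equation}
No estimator uses the value of $s$.

\subsection{Convergence of the slope}\label{subsec:th-slope}

For the limit law of $\tilde\beta$, let $R_k(t):=\binom m{k+1}^{-1}e^{t^\top W}\I(mY=k+1)/M_k(t)$ and
\begin{align*}
J&:=\int_{\cB(0,1)}\nabla\psi(t+\beta)\nabla\psi(t+\beta)^\top dt,\\
\zeta&:=\int_{\cB(0,1)}\nabla\psi(t+\beta)\{R_2(t)-R_1(t)-R_1(t+\beta)+R_0(t+\beta)\}\,dt.
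\end{align*}

\begin{theorem}\label{thm:slope}
\begin{enumerate}
\item[(i)] For every $\delta>0$, we have $\sup_{\cP_\gamma}\E\|\hat\beta-\beta\|\le C_\delta\,n^{-1/2+\delta}$.
\item[(ii)] For the members of $\cP_\gamma$ that satisfy~\eqref{eq:os}, we have $\E\|\hat\beta-\beta\|\le C_s\,n^{-1/2}$.
\item[(iii)] Consider any member of $\cP_0$ with $\|\beta\|\le B$ and $\E e^{r\|U\|}<\infty$ for all $r$. Then $J$ is positive definite and
\[
\sqrt n(\tilde\beta-\beta)\to_{\mathrm d}\cN\bigl(0,\,J^{-1}\E[\zeta\zeta^\top]J^{-1}\bigr).
\]
\end{enumerate}
\end{theorem}

\subsection{Minimax rate for the region}\label{subsec:th-region}

Following \citet{zheng2026}, we use the loss $\cE(\hat S):=\int_{\hat S\triangle S}f(x)\,dx$.

\begin{theorem}[Upper bound]\label{thm:upper}
The output of Algorithm~\ref{alg:main} satisfies
\[
\sup_{\cP_\gamma}\E\bigl[\cE(\hat S)+|\hat\alpha-\alpha|\bigr]\le C\,\frac{(\log\log n)^3}{(\log n)^{\min(1,2/\gamma)}}.
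\]
\end{theorem}

\noindent
The exponent cannot be improved. To compare with a known error, let $\cP_\gamma^{\mathrm G}$ be the subclass with $\nu=\cN(0,I_d)$. The infima below run over all estimators.

\begin{theorem}[Optimality]\label{thm:lower}
Let $d\ge2$, and let $B$ exceed a constant depending only on $d,m,\gamma$. Then
\begin{equation}\label{eq:lower-unknown}
\inf_{\tilde S}\sup_{\cP_\gamma}\E\,\cE(\tilde S)\ge c\Bigl(\frac{\log\log n}{\log n}\Bigr)^{\min(1,2/\gamma)},
\end{equation}
whereas
\begin{equation}\label{eq:known}
c\,\frac{\log\log n}{\log n}\le\inf_{\tilde S}\sup_{\cP_\gamma^{\mathrm G}}\E\,\cE(\tilde S)\le C\,\frac{(\log\log n)^2}{\log n}.
\end{equation}
Both lower bounds remain true if $\theta$ is known.
\end{theorem}

\begin{remark}
The transition at $\gamma=2$ has the following explanation, in which we ignore iterated logarithms. The data determine about $N=\log n$ moments, which resolve the region at scale $1/N$. A polynomial of degree $N$ can imitate an exponential of rate $N^2$, so about $N^2$ terms of~\eqref{eq:series} are available. After that many tilts, the covariate lies within $N^{-2/\gamma}$ of the apex. Variation below this scale could belong to either the covariate or the error. The rate is the larger of the two scales.
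\end{remark}

Convexity permits faster rates.

\begin{theorem}[Convex regions]\label{thm:convex}
Restrict both $\cP_\gamma$ and the candidates in Algorithm~\ref{alg:main} to convex regions.
\begin{enumerate}
\item[(i)] Uniformly over this class, $\E\,\dH(\hat S,S)\le C(\log\log n)^4(\log n)^{-2/\gamma}$.
\item[(ii)] If~\eqref{eq:os} also holds, the same estimator satisfies $\E\,\dH(\hat S,S)\le C_s\,n^{-1/\{\gamma(2s+5d+9)\}}$.
\end{enumerate}
\end{theorem}

\noindent
For $\gamma<4$, the rate in (i) is faster than the one obtained by \citet{brunel2021} with a known Gaussian error. Their setting has no binomial outcome and no condition at an apex.

\section{Discussion}\label{sec:discussion}

Both components of the hybrid model take part in removing the error. The logistic component supplies the tilt, and the bounded region makes repeated tilting converge to a point. The tilt alone is not enough, as the Gaussian example of \citet{kuchenhoff1995} indicates.

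Our results have several limits. Algorithm~\ref{alg:main} optimizes over an infinite-dimensional class and requires $B$ and $\gamma$, and we have not studied its computation or its numerical behavior. Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by powers of $\log\log n$. We do not claim optimality for the intercept or for the rates in Theorem~\ref{thm:convex}.

The case $m=2$ also remains open. There the positive outcomes alone do not suffice. Indeed, the measure $\mu'=\mu*\mu_{\beta/2}$ and the slope $\beta'=\beta/2$ satisfy $H'(z+\beta')/H'(z)=H(z+\beta)/H(z)$. Any identification result for two trials would have to use the zeros or further assumptions.

\newpage
\appendix
\section{Proofs of the identification results}

\subsection{Proof of Theorem~\ref{thm:iden}}\label{app:iden}

The support of $\mu$ is the compact set $\bar S$, on which $\beta^\top x$ has the unique maximizer $a$. Hence $\mu_{t+j\beta}$ converges weakly to $\delta_a$ as $j\to\infty$, for every $t$. It follows that
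\begin{equation}\label{eq:limit}
K(t+v+j\beta)-K(t+j\beta)=\log\int e^{v^\top x}d\mu_{t+j\beta}\to v^\top a,\qquad t,v\in\R^d.
\end{equation}

\medskip\noindent\textbf{Step 1: $\psi$ has no nonzero period.}
Suppose that $\psi(\cdot+v)=\psi$, and put $G(t):=K(t+v)-K(t)$. Then
\begin{equation}\label{eq:G}
G(t+\beta)-G(t)=\psi(t+v)-\psi(t),
\end{equation}
which vanishes. By~\eqref{eq:limit}, $G\equiv v^\top a$, so $K(2v)-2K(v)+K(0)=G(v)-G(0)=0$. Since $\mu$ has a density, $K$ is strictly convex. Thus $v=0$.

\medskip\noindent\textbf{Step 2: The slope.}
The two models have the same $p$ and the same $M_k$. By~\eqref{eq:M},
\[
0=(M_kM_0'-M_k'M_0)(\ii\xi)=p^2\varphi_U(\xi)\varphi_{U'}(\xi)F_k(\ii\xi).
\]
Characteristic functions are nonzero near the origin, so the entire functions $F_1$ and $F_2$ vanish identically. Taking logarithms at real arguments gives
\[
\psi(t)=\psi'(t),\qquad\psi(t)+\psi(t+\beta)=\psi'(t)+\psi'(t+\beta').
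\]
Hence $\psi(t+\beta)=\psi(t+\beta')$ for all $t$, and Step 1 gives $\beta=\beta'$.

\medskip\noindent\textbf{Step 3: The remaining parameters.}
Let $\Delta:=K-K'$. Then $\Delta(0)=0$ and $\Delta(t+\beta)-\Delta(t)=\alpha'-\alpha$. Applying~\eqref{eq:limit} to both models, we obtain
\[
\Delta(t)=\Delta(t+j\beta)-\Delta(j\beta)\to t^\top(a-a').
\]
Both $\mu$ and $\mu'$ have mean $\E[W\mid mY=1]$, so $\nabla\Delta(0)=0$. Thus $\Delta\equiv0$, which gives $\mu=\mu'$ and $\alpha=\alpha'$. By~\eqref{eq:mu}, $f\I_S=f'\I_{S'}$ almost everywhere, and hence $|S\triangle S'|=0$. Finally, $H(\ii\xi)\ne0$ on a dense set of $\xi$. Equation~\eqref{eq:M} with $k=0$ and continuity give $\varphi_U=\varphi_{U'}$. \qed

\subsection{Proof of Proposition~\ref{prop:apex}}\label{app:apex}

\paragraph{Part (i).}
The convex function $h_{\bar S}$ is differentiable almost everywhere. Every maximizer of $\beta^\top x$ over $\bar S$ is a subgradient of $h_{\bar S}$ at $\beta$, so the maximizer is unique at each point of differentiability.

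\paragraph{Part (ii).}
Let $\varrho:=1/(2\sqrt d)$ and $Q:=[-\varrho,\varrho]^d$. Given $g\ge0$ supported on $Q$, a set $S\subseteq Q$ and a law $\nu$, consider the model with $\alpha=0$, $\beta=e_1$ and $f\propto(1+e^{x_1})^mg$. The law of $(W,mY)$ is proportional to the measure whose components are
\begin{equation}\label{eq:components}
\begin{aligned}
&\binom mj\bigl(e^{jx_1}g\I_S\bigr)*\nu&&\text{for }mY=j\ge1,\\
&\bigl(g\I_S+(1+e^{x_1})^mg\I_{S^c}\bigr)*\nu&&\text{for }mY=0.
\end{aligned}
\end{equation}

Write $x=(x_1,x_\perp)$. Choose $w\le\varrho/4$ such that $2\varrho/w$ is an odd integer. Cut $[-\varrho,\varrho]^{d-1}$ into closed cubes $Q_y$ of side $w$, with centers $y=(y_2,\dots,y_d)\in w\mathbb Z^{d-1}$. Define the stepped pyramid
\[
S_0:=\bigcup_y\,[-\varrho,-\|y\|_\infty/2]\times Q_y.
\]
For $x\in Q$ with $x_\perp\in Q_y$, let $g_\pm(x):=1\pm(x_2-y_2)/w\in[1/2,3/2]$. Let $V_\pm$ be a random vector on $\{0\}\times Q_0$ with density $w^{1-d}(1\pm x_2/w)$, so that $\E V_\pm=\pm we_2/12$. In model $\pm$, use the function $g_\pm$, the region $S_0$ and the error $Z+V_\mp$, where $Z\sim\cN(0,I_d)$ is independent of $V_\mp$.

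The measure $g_\pm\I_{S_0}\,dx$ is the convolution of the law of $V_\pm$ with a measure on the axes of the columns, and the latter does not depend on the sign. The same holds for $g_\pm\I_{S_0^c}\,dx$. Multiplication by a function of $x_1$ commutes with these convolutions. In both models, therefore, each component of~\eqref{eq:components} is the same measure convolved with the law of $V_++V_-+Z$. The two observed laws coincide.

To center the errors, subtract $\E V_\mp$ from the error and add it to $X$. This changes neither $W$ nor $\eta(X)$. The regions become $S_\pm:=S_0\mp we_2/12$. Consider a line parallel to $e_2$ with $x_1\in[-\varrho/4,-\varrho/8]$ and $|x_i|\le\varrho/8$ for $i\ge3$. It meets $S_0$ in an interval of length at least $w$ inside $\{|x_2|\le5\varrho/8\}$. It thus meets $S_+\triangle S_-$ in a set of length $w/3$, on which both covariate densities are bounded below. Consequently,
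\begin{equation}\label{eq:separation}
\int_{S_+\triangle S_-}\min(f_+,f_-)\ge cw.
\end{equation}
This proves the claim. \qed

\section{Proofs of the convergence results}

\subsection{Preliminary bounds}\label{app:prelim}

For every element of $\cH$, we have $|S|\ge1/B$. Hence $p\ge c$, and the density of $\mu$ lies in $[c,C]$ on $S$. For a candidate $\vartheta'\in\cH$, define
\[
\rho(\vartheta'):=\Bigl\|\int x\,d(\mu-\mu')\Bigr\|+\sum_{k=1}^2\Bigl(\int|\varphi_U(\xi)F_k(\ii\xi)|^2(1+\|\xi\|)^{-d-1}d\xi\Bigr)^{1/2}.
\]
By~\eqref{eq:M}, replacing $\hat M_k$ with $M_k$ in~\eqref{eq:contrast} gives $p\rho(\vartheta')$. Since $|\Phi_k'|\le C$ on $\ii\R^d$,
\[
\sup_{\cH}|L_n-p\rho|\le\|\nabla\hat M_0(0)-\nabla M_0(0)\|+|\hat M_0(0)-p|+C\sum_{k=0}^2\|\hat M_k-M_k\|_*.
\]
The right-hand side has second moment at most $C/n$, and $\rho$ vanishes at the truth. Therefore
\begin{equation}\label{eq:rho}
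\E\,\rho(\hat\vartheta)^2\le C/n.
\end{equation}
The same holds when the truth and the candidates are restricted to convex regions. It remains to prove deterministic bounds in terms of $\rho=\rho(\vartheta')$. We write $v:=\beta'-\beta$ and $E:=S+S'$.

\begin{lemma}[Tilted laws]\label{lem:tilt}
For every element of $\cH$ and every $j\ge0$,
\begin{equation}\label{eq:tilt}
H(j\beta)\ge\frac{c\,e^{j\beta^\top a}}{(1+j)^d},\qquad
\frac{d\mu_{j\beta}}{d\mu}(x)\le C(1+j)^de^{-j\|x-a\|^\gamma/B}.
\end{equation}
For $j\ge2$,
\begin{equation}\label{eq:expmoment}
\int e^{j^{1/\gamma}\|x-a\|/B}d\mu_{j\beta}\le Cj^d,\qquad
\int\|x-a\|\,d\mu_{j\beta}+\dP(\mu_{j\beta},\delta_a)\le\frac{C\log j}{j^{1/\gamma}}.
\end{equation}
If $j\|v\|\le1$, these bounds also hold with $(H',\mu',a')$ in place of $(H,\mu,a)$ and with $\beta$ unchanged.
\end{lemma}

\begin{proof}
The ball $\cB(a,1/(1+j))$ has $\mu$-mass at least $c(1+j)^{-d}$, and $j\beta^\top(a-x)\le B$ on it. This gives the first bound in~\eqref{eq:tilt}. Assumption~\ref{ass:apex} then gives the second. Since $y-y^\gamma\le1$ for $y\ge0$, the exponential moment bound follows. The inequalities of Jensen and Markov give the rest of~\eqref{eq:expmoment}. For the last statement, note that $|jv^\top x|\le1$ on $\cB(0,1)$.
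\end{proof}

We use two standard facts about the Legendre polynomials $\mathsf L_q$. They are bounded by one on $[-1,1]$, and Laplace's integral formula gives
\begin{equation}\label{eq:legendre}
|\mathsf L_q(z)|\le(|z|+|z^2-1|^{1/2})^q,\qquad z\in\mathbb C.
\end{equation}

\begin{lemma}[Continuation]\label{lem:cont}
Let $D$ be a signed measure of total variation at most $C$ on a compact set $E\subseteq\cB(0,2)$, and let $F(z):=\int e^{z^\top x}dD$. Put $r_0:=(Bd)^{-1/2}$. Suppose that $\int_{[-r_0,r_0]^d}|F(\ii\xi)|^2d\xi\le CN^{-2N}$ for an integer $N\ge2$. Then
\begin{align}
|F(z)|&\le\{C(1+\|z\|)/N\}^N,&&z\in\mathbb C^d,\ \|z\|\le N,\label{eq:cont1}\\
|F(t+\ii\xi)|&\le C\exp\Bigl\{h_E(t)-\frac{cN^2}{N+\|t\|}\Bigr\},&&t,\xi\in\R^d,\ \|\xi\|\le cN.\label{eq:cont2}
\end{align}
\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $F$ of degree $N-1$. For $\|z\|\le N$,
\[
|F(z)-P(z)|\le C(2\|z\|)^Ne^{2\|z\|}/N!\le(C\|z\|/N)^N.
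\]
Hence the $L^2$ norm of $P(\ii\,\cdot)$ on the cube is at most $(C/N)^N$. Expand it in products of orthonormal Legendre polynomials on the cube. There are at most $N^d$ terms, each of total degree below $N$. By~\eqref{eq:legendre}, each product is at most $\{C(1+\|z\|)\}^N$ in modulus at $-\ii z$. This proves~\eqref{eq:cont1}.

Inequality~\eqref{eq:cont2} is trivial for bounded $N$. For large $N$, \eqref{eq:cont1} provides $c_1\in(0,1/4)$ such that $|F(z)|\le e^{-N}$ when $\|z\|\le2c_1N$. Write $t=\|t\|u$ with $\|u\|=1$, and let
\[
y(x):=1-\{h_E(u)-u^\top x\}/2\in[-1,1],\qquad x\in E.
\]
For complex $|\tau|\le c_1N$ and real $\|\xi\|\le c_1N$,
\[
\Bigl|\int e^{\tau y(x)+\ii\xi^\top x}dD\Bigr|\le e^{2|\tau|}\,|F(\tau u/2+\ii\xi)|\le e^{-N/2}.
\]
Cauchy's estimate gives $|\int y^qe^{\ii\xi^\top x}dD|\le q!\,(c_1N)^{-q}e^{-N/2}\le e^{-N/2}$ for $q\le c_1N$. The absolute values of the coefficients of the Chebyshev polynomial $\mathsf T_q$ sum to at most $3^q$. Therefore
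\begin{equation}\label{eq:cheb}
\Bigl|\int\mathsf T_q(y)e^{\ii\xi^\top x}dD\Bigr|\le e^{-N/5},\qquad q\le c_1N.
\end{equation}
Let $Z$ be the difference of two independent Poisson variables of mean $\|t\|$. Its characteristic function is $\E\cos(\omega Z)=e^{-2\|t\|(1-\cos\omega)}$. Taking $\cos\omega=y(x)$ gives
\[
e^{t^\top x}=e^{h_E(t)}\,\E\,\mathsf T_{|Z|}(y(x)).
\]
On $\{|Z|\le c_1N\}$ we use~\eqref{eq:cheb}, and on its complement we use $|\mathsf T_q(y)|\le1$. Since $\E e^{\lambda Z}\le e^{2\|t\|\lambda^2}$ for $|\lambda|\le1$, Chernoff's bound gives $\P(|Z|>c_1N)\le2\exp\{-cN^2/(N+\|t\|)\}$. This proves~\eqref{eq:cont2}.
\end{proof}

The function $F_k$ is the transform of $D_k:=(e^{k\eta}\mu)*\mu'-(e^{k\eta'}\mu')*\mu$, which is supported on $S+S'$. Moreover, $|\varphi_U(\xi)|\ge1-B\|\xi\|^2/2\ge1/2$ on the cube. Hence Lemma~\ref{lem:cont} applies to $F_1$ and $F_2$ whenever $\rho\le N^{-N}$.

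\begin{lemma}[The slope]\label{lem:slope}
There is a constant $R$ such that $\|v\|\le C\max_{k=1,2}\sup_{t\in\cB(0,R)}|F_k(t)|$.
\end{lemma}

\begin{proof}
Assume $v\ne0$, and let $u:=v/\|v\|$ and $G(t):=K(t+v)-K(t)$. For $\|t\|\le1+2B$, the measure $\mu_t$ has a bounded density on the unit ball. Its covariance $\nabla^2K(t)$ is thus at least $c_0I_d$ for a constant $c_0>0$. Hence
\[
G(u)-G(0)=\int_0^1\!\!\int_0^1u^\top\nabla^2K(\lambda u+\tau v)\,v\,d\lambda\,d\tau\ge c_0\|v\|.
\]
For $\|t\|\le1$ and $\tau\in[0,1]$, we have $\mu_{j\beta+t+\tau v}\le C\mu_{j\beta}$. By~\eqref{eq:expmoment}, there is a constant integer $j_0$ such that
\[
|G(t+j_0\beta)-v^\top a|=\Bigl|\int_0^1\!\!\int v^\top(x-a)\,d\mu_{j_0\beta+t+\tau v}\,d\tau\Bigr|\le c_0\|v\|/4,\qquad\|t\|\le1.
\]
Put $R:=1+(j_0+2)B$, and let $\epsilon$ be the maximum in the statement. On $\cB(0,R)$, both terms of each $F_k$ are bounded below. Taking logarithms gives
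\[
|\psi(t)-\psi'(t)|+|\psi(t+\beta)-\psi'(t+\beta')|\le C\epsilon,\qquad\|t\|\le R.
\]
It follows that $|\psi(t+v)-\psi(t)|\le C\epsilon$ for $\|t\|\le R-2B$. By~\eqref{eq:G}, $|G(t+j_0\beta)-G(t)|\le C\epsilon$ for $\|t\|\le1$. Using this at $t=0$ and $t=u$, we get $c_0\|v\|\le c_0\|v\|/2+C\epsilon$.
\end{proof}

Combining Lemmas~\ref{lem:cont} and~\ref{lem:slope}, we obtain
\begin{equation}\label{eq:v}
\rho\le N^{-N}\quad\Longrightarrow\quad\|v\|\le(C/N)^N.
\end{equation}

By \citet{strassen1965}, two laws at Prokhorov distance below $\varepsilon$ admit a coupling whose coordinates are within $\varepsilon$ of each other with probability at least $1-\varepsilon$. Consequently, convolution with a common probability measure does not increase $\dP$. On a fixed ball, the two integrals of a fixed Lipschitz function differ by at most a constant times $\dP$.

\begin{lemma}[Smoothing]\label{lem:smooth}
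\begin{enumerate}
\item[(i)] Let $P$ and $P'$ be probability measures on $\cB(0,2)$ with characteristic functions $\varphi$ and $\varphi'$. If $\Omega\ge2$ and $\int_{\cB(0,\Omega)}|\varphi-\varphi'|\le C/\Omega$, then $\dP(P,P')\le C(\log\Omega)/\Omega$.
\item[(ii)] Any two elements of $\cH$ satisfy $|S\triangle S'|\le C\dP(\mu,\mu')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), convolve both measures with $\cN(0,\varsigma^2I_d)$, where $\varsigma^2:=4(d+1)(\log\Omega)/\Omega^2$. We have
\[
\int_{\|\xi\|>\Omega}e^{-\varsigma^2\|\xi\|^2/2}d\xi\le e^{-\varsigma^2\Omega^2/4}(4\pi/\varsigma^2)^{d/2}\le C/\Omega.
\]
By Fourier inversion, the two convolved densities differ by at most $C/\Omega$ everywhere. The Gaussian vector has norm at most $C(\log\Omega)/\Omega$ with probability at least $1-1/\Omega$. Each convolved law thus has mass at most $1/\Omega$ outside a fixed ball, and their total variation distance is at most $C/\Omega$. Each is also within Prokhorov distance $C(\log\Omega)/\Omega$ of the original measure.

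For (ii), let $\dP(\mu,\mu')<\varepsilon\le1$. Then $\mu$ has mass at most $\varepsilon$ outside $S'\cup\partial_\varepsilon S'$. Hence $|S\setminus S'|\le C\varepsilon+B\varepsilon$, and the same holds for $S'\setminus S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slope}}\label{app:slope}

\paragraph{Part (i).}
For small $\rho>0$, take the largest $N$ with $\rho\le N^{-N}$. Then $\rho>(N+1)^{-(N+1)}$, so~\eqref{eq:v} gives $\|v\|\le C_\delta\rho^{1-\delta}$ for every $\delta\in(0,1)$. The cases where $\rho=0$ or $\rho\ge c$ are immediate. The claim follows from~\eqref{eq:rho} and Jensen's inequality.

\paragraph{Part (ii).}
Constants may now depend on $s$. Let $q:=\lceil s+(d+1)/2\rceil$. By~\eqref{eq:os},
\[
\int|F_k(\ii\xi)|^2(1+\|\xi\|)^{-2q}d\xi\le B^2\rho^2.
\]
For smooth compactly supported $g$, Fourier inversion and the Cauchy--Schwarz inequality thus bound $|\int g\,dD_k|$ by $C\rho$ times the Sobolev norm of $g$ of order $q$. Take
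\[
g(x):=\chi(x)\,\omega\bigl(t^\top x-h_E(t)\bigr).
\]
Here $\chi$ is a fixed smooth cutoff equal to one on $\cB(0,2)$, and $\omega$ is a fixed smooth function with $\omega(y)=e^y$ for $y\le0$ and $\omega(y)=0$ for $y\ge1$. The Sobolev norm is at most $C(1+\|t\|)^q$. Hence
\begin{equation}\label{eq:osF}
|F_k(t)|\le C\rho\,(1+\|t\|)^qe^{h_E(t)},\qquad t\in\R^d.
\end{equation}
Lemma~\ref{lem:slope} gives $\|v\|\le C\rho$, and~\eqref{eq:rho} completes this part.

\paragraph{Part (iii).}
The summands of $\hat M_k$ are square integrable random elements of the Sobolev space of any fixed order on $\cB(0,B+3)$. By the Sobolev embedding, $\hat M_k-M_k$ and its gradient are $O_{\mathrm P}(n^{-1/2})$ uniformly on this ball. By~\eqref{eq:M}, $\log(M_1/M_0)=\psi$ and $\log(M_2/M_1)=\psi(\cdot+\beta)$.

The criterion in~\eqref{eq:tilde} therefore converges uniformly, in probability, to $\int_{\cB(0,1)}\{\psi(t+\beta)-\psi(t+b)\}^2dt$. Since $\psi$ is real analytic, Step 1 of Section~\ref{app:iden} shows that this limit vanishes only at $b=\beta$. Hence $\tilde\beta\to_{\mathrm P}\beta$. Similarly, $u^\top Ju=0$ implies $u^\top\nabla\psi\equiv0$, and hence $u=0$.

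With probability tending to one, $\tilde\beta$ is an interior minimizer, so
\[
\int_{\cB(0,1)}\{\hat\psi_2(t)-\hat\psi_1(t+\tilde\beta)\}\nabla\hat\psi_1(t+\tilde\beta)\,dt=0.
\]
Expanding $\hat\psi_1(t+\tilde\beta)$ around $t+\beta$ and linearizing the logarithms gives
\begin{align*}
\{J+o_{\mathrm P}(1)\}(\tilde\beta-\beta)
&=\int_{\cB(0,1)}\{\hat\psi_2(t)-\hat\psi_1(t+\beta)\}\{\nabla\psi(t+\beta)+o_{\mathrm P}(1)\}\,dt\\
&=\frac1n\sum_{i=1}^n\zeta_i+o_{\mathrm P}(n^{-1/2}).
\end{align*}
The $\zeta_i$ are independent copies of $\zeta$, which is centered and square integrable. The central limit theorem gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use Cartan's minimum modulus estimate \citep[Chapter~I, Theorem~11]{levin1980}. Let $g$ be holomorphic on $\{|z|\le2eR\}$, with $g(0)=1$ and $|g|\le e^\Lambda$, and let $0<\varepsilon\le1$. Then, on $\{|z|\le R\}$ and outside a family of discs whose radii sum to at most $4\varepsilon R$,
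\begin{equation}\label{eq:cartan}
\log|g(z)|\ge-\Bigl(2+\log\frac{3e}{2\varepsilon}\Bigr)\Lambda.
\end{equation}

Assumption~\ref{ass:apex} with $\gamma<2$ implies the same assumption with exponent $2$ and constant $2B$. We may thus assume $\gamma\ge2$. Suppose that $\rho\le N^{-N}$, with $N$ large, and put
\[
\ell:=\log N,\qquad T:=\lfloor(c_2N/\ell)^2\rfloor,\qquad\Omega:=T^{1/\gamma},\qquad s_j:=\frac{N^2}{N+j}.
\]
The constant $c_2\le1$ is chosen in Step 2. For $0\le j\le T$,
\begin{equation}\label{eq:sj}
s_j\ge\frac{\ell^2}{2c_2^2},\qquad s_j\ge\frac12\min\Bigl(N,\frac{N^2}{j}\Bigr).
\end{equation}
By~\eqref{eq:v}, $\|v\|\le e^{-N}$ and $T\|v\|\le1$. Define
\[
A_j(z):=\frac{H(j\beta+\ii z)}{H(j\beta)},\qquad A_j'(z):=\frac{H'(j\beta+\ii z)}{H'(j\beta)}.
\]
For real arguments, these are the characteristic functions of $\mu_{j\beta}$ and $\mu'_{j\beta}$.

\medskip\noindent\textbf{Step 1: Compare consecutive tilts.}
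Fix $0\le j<T$ and $\xi\in\cB(0,\Omega)$. Lemma~\ref{lem:tilt} and $j\|v\|\le1$ give
\[
e^{h_E(j\beta)}\le C(1+j)^{2d}H(j\beta)H'(j\beta).
\]
Apply~\eqref{eq:cont2} to $F_1(j\beta+\ii\xi)$ and divide by $H(j\beta)H'(j\beta)$. Replacing $\beta'$ by $\beta$ in the second term of~\eqref{eq:F} changes the quotient by at most $C\|v\|$. We obtain
\[
|b_jA_{j+1}(\xi)A_j'(\xi)-b_j'A_{j+1}'(\xi)A_j(\xi)|\le CN^{4d}e^{-cs_j},
\]
where $b_j:=e^\alpha H((j+1)\beta)/H(j\beta)\ge e^{-2B}$ and $b_j':=e^{\alpha'}H'((j+1)\beta)/H'(j\beta)$. At $\xi=0$, this bounds $|b_j-b_j'|$. By~\eqref{eq:sj}, there is therefore $c_3>0$, not depending on $c_2$, such that
\begin{equation}\label{eq:consecutive}
|A_{j+1}A_j'-A_{j+1}'A_j|\le e^{-c_3s_j}\qquad\text{on }\cB(0,\Omega).
\end{equation}

\medskip\noindent\textbf{Step 2: Control the small values of $A_j$.}
For complex $z$ with $\|z\|\le2e\Omega$, \eqref{eq:tilt} gives
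\[
|e^{-\ii z^\top a}A_j(z)|\le C(1+j)^d\exp\Bigl\{\sup_{0\le r\le2}\bigl(6\Omega r-jr^\gamma/B\bigr)\Bigr\}.
\]
The supremum is at most $12\Omega\le12\sqrt T$. With $y=\Omega r$, the expression in it equals $6y-jy^\gamma/(BT)$. This is at most $6$ when $y\le1$, and at most $6y-jy^2/(BT)\le9BT/j$ when $y\ge1$. Hence
\[
|e^{-\ii z^\top a}A_j(z)|\le e^{\Lambda_j},\qquad\Lambda_j:=C\{\ell+\min(\sqrt T,T/j)\},\qquad0\le j\le T.
\]
By~\eqref{eq:sj}, $\ell\Lambda_j\le Cc_2s_j$, where $C$ does not depend on $c_2$.

For each unit vector $u\in\R^d$, apply~\eqref{eq:cartan} to $\tau\mapsto e^{-\ii\tau u^\top a}A_j(\tau u)$, with $R=\Omega$ and $\varepsilon=N^{-d-4}$. Choosing $c_2$ small enough, we get
\begin{equation}\label{eq:notsmall}
|A_j(\tau u)|\ge e^{-C\ell\Lambda_j}\ge e^{-c_3s_j/4}
\end{equation}
for all $\tau\in[0,\Omega]$ outside a set of length at most $8\varepsilon\Omega$. Integrate in polar coordinates and take the union over $j\le T$. The set of $\xi\in\cB(0,\Omega)$ at which $|A_j(\xi)|<e^{-c_3s_j/4}$ for some $j\le T$ has volume at most $CT\varepsilon\Omega^d\le CN^{-2}$.

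\medskip\noindent\textbf{Step 3: Telescope.}
Outside this set, \eqref{eq:consecutive}, \eqref{eq:notsmall} and $s_{j+1}\le s_j$ give
\[
\Bigl|\frac{A_T'}{A_T}-\frac{A_0'}{A_0}\Bigr|\le\sum_{j<T}\frac{|A_{j+1}A_j'-A_{j+1}'A_j|}{|A_jA_{j+1}|}\le\sum_{j<T}e^{-c_3s_j/2}\le N^{-d-2}.
\]
All four characteristic functions are bounded by one, so
\[
\int_{\cB(0,\Omega)}|A_0A_T'-A_0'A_T|\le CN^{-2}\le C/\Omega.
\]
Put $r:=\ell/\Omega$. Lemma~\ref{lem:smooth}(i) gives $\dP(\mu*\mu'_{T\beta},\,\mu'*\mu_{T\beta})\le Cr$. By Lemma~\ref{lem:tilt}, $\mu_{T\beta}$ and $\mu'_{T\beta}$ are within $Cr$ of $\delta_a$ and $\delta_{a'}$. Hence
\[
\dP(\mu*\delta_{a'},\,\mu'*\delta_a)\le Cr.
\]

\medskip\noindent\textbf{Step 4: Fix the translation.}
The means of $\mu$ and $\mu'$ differ by at most $\rho\le r$. The last display thus gives $\|a-a'\|\le Cr$, and then $\dP(\mu,\mu')\le Cr$. By Lemma~\ref{lem:smooth}(ii), $|S\triangle S'|\le Cr$. Also $|H(\beta)-H'(\beta')|\le Cr$, while~\eqref{eq:cont1} gives
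\[
|e^\alpha H(\beta)-e^{\alpha'}H'(\beta')|=|F_1(0)|\le(C/N)^N.
\]
Hence $|\alpha-\alpha'|\le Cr$.

Finally, let $N$ be the largest integer with $N^N\le n^{1/4}$, so that $N\asymp\log n/\log\log n$. By~\eqref{eq:rho}, $\rho(\hat\vartheta)\le N^{-N}$ with probability at least $1-Cn^{-1/2}$. The loss is bounded, $\cE(\hat S)\le B|\hat S\triangle S|$, and
\[
r\le C\ell(\ell/N)^{2/\gamma}\le C(\log\log n)^3(\log n)^{-2/\gamma}.
\]
The theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Upper bound for a known error.}
Minimize $\|\hat M_0-\hat M_0(0)e^{z^\top z/2}H'(z)\|_*$ over $\cH$, up to $1/n$. As in~\eqref{eq:rho}, the minimizer satisfies $\E\|e^{z^\top z/2}(H-H')\|_*^2\le C/n$. Let $N$ be the largest integer with $N^N\le n^{1/4}$. With probability at least $1-Cn^{-1/2}$, Lemma~\ref{lem:cont} applies to $\mu-\mu'$, and gives $|(H-H')(\ii\xi)|\le Ce^{-cN}$ for $\|\xi\|\le cN$. Lemma~\ref{lem:smooth} with $\Omega=cN$ yields $|S\triangle S'|\le C(\log N)/N$. This is the upper bound in~\eqref{eq:known}.

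\paragraph{Moment matching.}
In the rest of the proof, constants depend only on $d,m,\gamma$. We use the models of~\eqref{eq:components}, which all have $\theta=(0,e_1)$. Let $\phi$ be the standard Gaussian density. Suppose that a signed measure $D$ on $\cB(0,1)$ has total variation at most $C$ and annihilates all polynomials of degree below $N$. We claim that
\begin{equation}\label{eq:matching}
\|(e^{jx_1}D)*\phi\|_{L^1}\le C/\sqrt{N!},\qquad0\le j\le m.
\end{equation}
Indeed, put $u(y):=\int e^{y^\top x-\|x\|^2/2}dD(x)$. The convolution equals $\phi(y)u(y+je_1)$. By the Cauchy--Schwarz inequality, its $L^1$ norm is at most $e^{j^2/2}(\int u^2\phi)^{1/2}$. Moreover,
\[
\int u^2\phi=\iint e^{x^\top x'}dD(x)\,dD(x')=\sum_{q\ge N}\iint\frac{(x^\top x')^q}{q!}\,dD(x)\,dD(x')\le\frac C{N!}.
\]

Let $N$ be the smallest integer with $N!\ge n^4$, so that $N\asymp\log n/\log\log n$. We construct pairs of models whose observed laws are within $C/\sqrt{N!}\le1/(2n)$ in total variation. The laws of the two samples are then within $1/2$. Every set $\tilde S$ has losses in the two models that sum to at least $\int_{S_+\triangle S_-}\min(f_+,f_-)$. The minimax risk is therefore at least a quarter of this integral.

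\paragraph{Lower bound for a known error.}
Take $g=\I_Q$ and $\nu=\cN(0,I_d)$. Let $(r,\omega)$ be polar coordinates in the $(x_1,x_2)$-plane, and define
\[
G_\pm:=\Bigl\{r\le\frac\varrho4\Bigl(1\pm\frac{\cos N\omega}N\Bigr)\Bigr\}\times\Bigl[-\frac\varrho4,\frac\varrho4\Bigr]^{d-2},\qquad
\Gamma:=\Bigl\{\Bigl\|x-\frac{3\varrho}4e_1\Bigr\|_1\le\frac\varrho8\Bigr\}.
\]
Let $S_\pm:=G_\pm\cup\Gamma$. The two planar boundary curves have bounded length, so $|\partial_\varepsilon S_\pm|\le C\varepsilon$. The vertex $a=7\varrho e_1/8$ of $\Gamma$ satisfies Assumption~\ref{ass:apex} with exponent one, because $x_1\le\varrho/2$ on $G_\pm$. Since $Q$ has diameter one, it does so with every exponent $\gamma\ge1$. Both models thus belong to $\cP_\gamma^{\mathrm G}$ when $B$ is large.

A polynomial of degree below $N$ has angular frequencies below $N$. Its terms of nonzero frequency integrate to zero over $G_\pm$, by invariance under rotation through $2\pi/N$. Its terms of frequency zero have equal integrals over $G_+$ and $G_-$, which are rotations of each other. Hence~\eqref{eq:matching} applies to $\I_{S_+}-\I_{S_-}$. By~\eqref{eq:components}, the observed laws are within $C/\sqrt{N!}$. Since $|S_+\triangle S_-|\ge c/N$ and $f\ge c$ on $Q$, we obtain the lower bound in~\eqref{eq:known}. This also proves~\eqref{eq:lower-unknown} for $\gamma\le2$.

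\paragraph{Lower bound for an unknown error.}
Let $\gamma>2$. We give the two models of Section~\ref{app:apex} an apex that is too small to be seen. Put $\delta:=c_4/N^2$, with $c_4\le1$ chosen below, and take the largest admissible $w\le\delta^{1/\gamma}$. For large $N$, we have $w\asymp\delta^{1/\gamma}$ and $\delta\le w/2$. Define
\[
\Gamma:=\{x:x_1\ge0,\ x_1+\|x_\perp\|_\infty\le\delta\},\qquad S_1:=S_0\cup\Gamma,\qquad a:=\delta e_1.
\]

We first check the geometric assumptions. On $\Gamma$, we have $\|x-a\|\le\sqrt d(\delta-x_1)$. On $S_0$, we have $\|x-a\|\le C(\delta-x_1)+Cw$ and $w^\gamma\le\delta\le\delta-x_1\le1$. Hence $\|x-a\|^\gamma\le C(\delta-x_1)$ throughout $S_1$. The set $S_1$ also contains the cone
\[
\{x:-\varrho\le x_1\le\delta,\ \|x_\perp\|_\infty\le(\delta-x_1)/2\}.
\]
Indeed, if a point of this cone has $x_\perp\in Q_y$ and $\|x_\perp\|_\infty>w/2$, then
\[
-x_1\ge2\|x_\perp\|_\infty-\delta\ge\|x_\perp\|_\infty\ge\|y\|_\infty/2,
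\]
so it lies in $S_0$. The other points lie in $\Gamma$ or in the central column. This verifies Assumption~\ref{ass:apex}.

The boundary of $S_1$ lies within $Cw$ of the boundary of a fixed polytope, so $|\partial_\varepsilon S_1|\le C\varepsilon$ for $w\le\varepsilon\le1$. It is also covered by $O(w^{1-d})$ flat pieces of diameter $O(w)$, which gives the same bound for $\varepsilon\le w$.

Next we cancel the moments of $\Gamma$. For fixed $x_\perp$, let $I\subseteq[0,\delta]$ be the fiber of $\Gamma$. Put $I_1:=[-\varrho,0]$ and $I_0:=[\delta,\varrho]$, and let $P_{i,q}$ be the orthonormal Legendre polynomials on $I_i$. Define
\[
\chi_i(x):=\I_{I_i}(x_1)\sum_{q<N}P_{i,q}(x_1)\int_IP_{i,q}(\tau)\,d\tau,\qquad i=0,1.
\]
Then $\int P\chi_i\,dx_1=\int_IP\,dx_1$ for each polynomial $P$ in $x_1$ of degree below $N$. By~\eqref{eq:legendre}, $|P_{i,q}|\le C\sqrt{q+1}$ within distance $N^{-2}$ of $I_i$, for $q<N$. Hence $|\chi_i|\le CN^2\delta\le1/2$ once $c_4$ is small.

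Replace $(g_\pm,S_0)$ by $(\tilde g_\pm,S_1)$, where $\tilde g_\pm:=g_\pm(1-\chi_1+\chi_0)$, and keep the errors. The new functions lie in $[1/4,9/4]$ almost everywhere on $Q$, and
\[
\tilde g_\pm\I_{S_1}-g_\pm\I_{S_0}=g_\pm(\I_\Gamma-\chi_1),\qquad
\tilde g_\pm\I_{S_1^c}-g_\pm\I_{S_0^c}=g_\pm(\chi_0-\I_\Gamma).
\]
Since $g_\pm$ does not depend on $x_1$ within $Q$, both differences annihilate all polynomials of degree below $N$. Each error contains the independent summand $Z$. By~\eqref{eq:matching}, the measures~\eqref{eq:components} thus change by at most $C/\sqrt{N!}$ in total variation. Their total masses are bounded below, so the same holds after normalization.

The two original models had the same observed law, so the new ones are within $C/\sqrt{N!}$ of each other. After centering the errors as before, both belong to $\cP_\gamma$ when $B$ is large. The separation~\eqref{eq:separation} still holds. The minimax risk is therefore at least $cw\ge cN^{-2/\gamma}$, which proves~\eqref{eq:lower-unknown}. \qed

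\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Let $S$ and $S'$ be convex. Shrink $S$ by the factor $1/(1+\|t\|)$ toward a maximizer of $t^\top x$. The resulting set lies in $S$, and $t^\top x\ge h_S(t)-2$ on it. Hence
\begin{equation}\label{eq:convexH}
c(1+\|t\|)^{-d}e^{h_S(t)}\le H(t)\le e^{h_S(t)},\qquad t\in\R^d,
\end{equation}
and likewise for $H'$. On $\R^d$ we have $F_1/(HH')=e^\psi-e^{\psi'}$ and $|\psi|,|\psi'|\le2B$. Therefore
\begin{equation}\label{eq:psidiff}
|\psi(t)-\psi'(t)|\le C(1+\|t\|)^{2d}e^{-h_E(t)}|F_1(t)|.
\end{equation}

\medskip\noindent\textbf{Step 1: A finite version of~\eqref{eq:series}.}
Suppose that an integer $T\ge2$ satisfies
\begin{equation}\label{eq:hyp}
\rho+\|v\|+\sup_{\|t\|\le(B+1)T}|\psi(t)-\psi'(t)|\le T^{-3}.
\end{equation}
Put $\Omega:=T^{1/\gamma}$ and $r:=(\log T)/\Omega$. We claim that $\dH(S,S')\le Cr$, and we may assume that $T$ is large.

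Let $\Delta:=K-K'$. Since $K'$ is $1$-Lipschitz,
\[
|\Delta(t+\beta)-\Delta(t)-\alpha'+\alpha|\le T^{-3},\qquad\|t\|\le(B+1)T.
\]
Sum this along $t+j\beta$ and along $j\beta$, for $0\le j<T$, and subtract. For $\|t\|\le T$, we obtain
\[
|\Delta(t)-t^\top(a-a')-\Lambda(t)+\Lambda'(t)|\le2T^{-2},
\]
where
\[
\Lambda(t):=\log\int e^{t^\top(x-a)}d\mu_{T\beta},\qquad\Lambda'(t):=\log\int e^{t^\top(x-a')}d\mu'_{T\beta}.
\]
By~\eqref{eq:expmoment}, $\Lambda(t)\le C\log T$ when $\|t\|=\Omega/B$. The function $\Lambda$ is convex and vanishes at zero, so $-\Lambda(-t)\le\Lambda(t)\le Cr\|t\|$ for $\|t\|\le\Omega/B$. The same holds for $\Lambda'$. Thus
\begin{equation}\label{eq:Delta}
|\Delta(t)-t^\top(a-a')|\le Cr\|t\|+2T^{-2},\qquad\|t\|\le\Omega/B.
\end{equation}
Taylor's formula gives $|\Delta(t)|\le\rho\|t\|+\|t\|^2$. Taking $t$ of length $1/T$ along $a-a'$ in~\eqref{eq:Delta}, we get $\|a-a'\|\le Cr$. Now take $\|t\|=\Omega/B$. By~\eqref{eq:convexH} and~\eqref{eq:Delta},
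\[
|h_S(t)-h_{S'}(t)|\le|\Delta(t)|+C\log T\le Cr\|t\|.
\]
For convex sets, this is the claimed bound on the Hausdorff distance.

\medskip\noindent\textbf{Step 2: Choose $T$.}
For (i), suppose that $\rho\le N^{-N}$. By~\eqref{eq:cont2}, \eqref{eq:v} and~\eqref{eq:psidiff}, condition~\eqref{eq:hyp} holds for $T=\lfloor cN^2/\log N\rfloor$, with $c$ small and $N$ large. With $N$ as at the end of Section~\ref{app:upper}, we have $r\le C(\log\log n)^4(\log n)^{-2/\gamma}$. The event $\rho(\hat\vartheta)>N^{-N}$ contributes at most $Cn^{-1/2}$ to the risk.

For (ii), constants may depend on $s$. Let $q:=\lceil s+(d+1)/2\rceil$ and $\bar\rho:=\rho+n^{-1/2}$. By~\eqref{eq:osF}, Lemma~\ref{lem:slope} and~\eqref{eq:psidiff}, condition~\eqref{eq:hyp} holds for $T=\lfloor c\bar\rho^{\,-1/(q+2d+3)}\rfloor$, provided that this is at least two. Hence
\[
\dH(S,S')\le C\bar\rho^{\,1/\{\gamma(q+2d+3)\}}\log n,
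\]
and the bound is trivial when $T<2$. Take expectations, using~\eqref{eq:rho} and Jensen's inequality. The strict inequality $2(q+2d+3)<2s+5d+9$ absorbs the logarithm. \qed

\end{document}
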